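# No Noise, No Traps: Global Convergence Rates for Shallow Networks with Porous Medium Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernández-Real and Figalli proposed to regularize the mean-field training of shallow networks by the squared $L^2$ norm of the parameter density, and asked for quantitative convergence rates. The resulting flow is a porous medium equation. Its diffusion is degenerate and its energy is not displacement convex, so the standard tools do not apply.

We answer the question for positively 2-homogeneous neurons with weight decay, which includes ReLU networks with both layers trained. From every initial density of finite energy, the objective converges to its global infimum at an algebraic rate. Under a regularity condition, satisfied by ReLU networks with a bounded target and bounded inputs of bounded density, the convergence is exponential. The rate is at least a constant times $\tau^{1+D/2}$, where $\tau$ is the regularization strength and $D$ is the number of parameters of a neuron. It follows from a global Polyak–Łojasiewicz inequality in which this power of $\tau$ is optimal. For tanh networks, in contrast, the flow can have non-optimal stationary states.

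## 1 Introduction

A basic task of learning theory is to explain how long gradient methods take to minimize a nonconvex training objective. For a shallow network

$$f_N=\frac1N\sum_{i=1}^N\Phi(\theta_i),\qquad\text{for instance}\quad \Phi(\alpha,w)(x)=\alpha\,\big(w\cdot(1,x)\big)_+,$$

the mean-field approach replaces the neurons $\theta_i\in\mathbb R^D$ by a distribution $\rho$. Training then becomes a Wasserstein gradient flow [6, 15]. Without regularization, global optimality is known under conditions on the initial support, provided that the flow converges [6, 18]. Rates are known near a regular target [8], or with suitable initialization and step sizes [5]. Polynomial-time guarantees exist when fresh neurons are continually injected in all directions [19].

Fernández-Real and Figalli [10, Sections 4–5] discussed two regularizations, by the entropy and by $\int\rho^2$, and left quantitative convergence open. The entropy corresponds to noisy gradient descent. Exponential convergence has since been proved in that case under a uniform logarithmic Sobolev inequality [4, 16], and on the torus [7]. For general potentials, the guaranteed rates are exponentially small in the inverse temperature.

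The second regularization replaces noise by a deterministic repulsion between nearby neurons. It leads to

$$\partial_t\rho=\operatorname{div}\big(\rho\,\nabla(U_\rho+\tau\rho)\big),\tag{1}$$

where $U_\rho$ is the first variation of the training objective. To our knowledge, the available global rates for such equations rest on displacement convexity [3, 17]. In learning, this has been used for bump-like neurons under concavity assumptions on the target [9, 13]. ReLU objectives are not displacement convex. Moreover, solutions of (1) may vanish on large sets, so there is no lower bound on the density. Can the flow get trapped? If not, how fast does it converge?

We answer both questions by bounding the optimality gap in terms of the energy dissipation.

**Absence of traps.** For 2-homogeneous neurons, the positive sublevel sets of $U_\rho$ are star-shaped about the origin. If the dissipation is small, the pressure $\tau\rho$ must fill a small ball around the origin. From that ball every direction of descent is accessible. No assumption on the initial support is needed.

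**Polynomial dependence on the regularization.** This ball has radius at least of order $\sqrt\tau$. Passing through it costs a power of $\tau$, whereas crossing an energy barrier by noise has an exponential cost.

**Contributions.**

- **A global gradient inequality.** We prove a Łojasiewicz inequality on every energy sublevel set. It is linear under a regularity condition (Theorem 1).
- **Convergence rates.** Solutions of (1) exist, even for ReLU on a finite sample (Proposition 2). Along all of them the objective converges to its infimum, algebraically in general and exponentially in the regular case (Theorem 3). In fixed dimension, the weight-decay problem is solved to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$ (Corollary 4).
- **Optimality.** The power of $\tau$ in the inequality cannot be improved, and neither regularity nor homogeneity can simply be dropped (Propositions 6 and 7).

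**Limitations.** We study the infinite-width flow with positive weight decay, and give no particle approximation. The exponents grow with $D$. Optimality is proved for the linear inequality over our class of neurons. We do not claim it for the long-time rate of individual trajectories, or for the algebraic exponent.

**Summary of techniques.** The use of homogeneity to reach global optimality follows [6, 19]. We compare the objective with the problem in which the potential is frozen, as is done for the entropy in [4, 16]. Strong convexity of a quadratic penalty in the flat $L^2$ geometry, and equality of the atomic and smooth infima, appear in [2] for signed parameter densities. We use the analogous facts for probability densities. Averaging over segments and dyadic truncation are classical tools for Sobolev inequalities [14]. The new step is to make them work when the weight is the unknown density itself, which may vanish anywhere, and when the potential need not be confining.

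## 2 The regularized flow

### 2.1 A global gradient inequality

Let $D\ge3$, let $\mathcal H$ be a separable Hilbert space, and let $f\in\mathcal H$. Throughout this section, $\Phi:\mathbb R^D\to\mathcal H$ satisfies

$$\Phi(s\theta)=s^2\Phi(\theta)\quad(s\ge0),\qquad \|\Phi(\theta)-\Phi(\vartheta)\|\le\Lambda(|\theta|+|\vartheta|)\,|\theta-\vartheta|.\tag{H}$$

Let $\mathcal P$ be the set of probability densities in $L^2(\mathbb R^D)$ with finite second moment. For $\lambda>0$ and $\tau\in(0,1]$, put $f_\rho=\int\Phi\,d\rho$ and

$$J(\rho)=\tfrac12\|f_\rho-f\|^2+\lambda\int|\theta|^2d\rho,\qquad F_\tau(\rho)=J(\rho)+\frac\tau2\int\rho^2 .$$

We write $\operatorname{gap}(\rho)=F_\tau(\rho)-\inf_{\mathcal P}F_\tau$. The potential in (1) is

$$U_\rho(\theta)=\langle f_\rho-f,\Phi(\theta)\rangle+\lambda|\theta|^2 .$$

The dissipation, formally equal to $\int\rho|\nabla(U_\rho+\tau\rho)|^2$, is defined by

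$$I_\tau(\rho)=\sup_{b\in C_c^\infty(\mathbb R^D;\mathbb R^D)}\int\big(2\rho\,\nabla U_\rho\cdot b-\tau\rho^2\operatorname{div}b-\rho|b|^2\big).\tag{2}$$

It is finite exactly when $\frac\tau2\nabla\rho^2+\rho\nabla U_\rho=\rho v$ for some $v\in L^2(\rho)$. In that case $I_\tau(\rho)=\int\rho|v|^2$.

Let $a(\rho)=\max\{0,-\min_{|\theta|=1}U_\rho(\theta)\}$. Our regularity condition is the following.

> **(S)** For every $E>0$ there is $L$ such that $\sqrt{U_\rho+a(\rho)|\cdot|^2}$ is $L$-Lipschitz whenever $\rho\in\mathcal P$ and $J(\rho)\le E$.

This is only a smoothness requirement, and we verify it in Section 3.

**Theorem 1.** *For every $E>0$ there is $\kappa=\kappa(D,\Lambda,\lambda,E)>0$ such that, for all $\tau\in(0,1]$ and all $\rho\in\mathcal P$ with $F_\tau(\rho)\le E$,*

$$I_\tau(\rho)\ge\kappa\,\tau^{1+D/2}\operatorname{gap}(\rho)^{D+1}.\tag{3}$$

*If (S) holds, then, with $\kappa$ depending also on $L$,*

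$$I_\tau(\rho)\ge\kappa\,\tau^{1+D/2}\operatorname{gap}(\rho).\tag{4}$$

In particular, every density with zero dissipation is a global minimizer.

### 2.2 Convergence of training

A *solution* of (1) is a narrowly continuous curve $(\rho_t)_{t\ge0}$ in $\mathcal P$ that satisfies (1) in distributions and obeys

$$F_\tau(\rho_t)+\int_s^tI_\tau(\rho_u)\,du\le F_\tau(\rho_s)\tag{5}$$

for $s=0$ and almost every $s>0$, and for all $t\ge s$.

**Proposition 2.** *Every $\rho_0\in\mathcal P$ is the initial value of a solution.*

The next result applies to all solutions, so we do not need uniqueness.

**Theorem 3.** *Let $(\rho_t)$ be a solution with $F_\tau(\rho_0)\le E$, and put $\kappa_\tau=\kappa\tau^{1+D/2}$. Then*

$$\operatorname{gap}(\rho_t)\le(D\kappa_\tau t)^{-1/D}.$$

*If (S) holds, then $F_\tau$ has a unique minimizer $\rho^*$, and*

$$\tfrac12\|f_{\rho_t}-f_{\rho^*}\|^2+\tfrac\tau2\|\rho_t-\rho^*\|_{L^2}^2\le\operatorname{gap}(\rho_t)\le e^{-\kappa_\tau t}\operatorname{gap}(\rho_0),$$

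$$W_2^2(\rho_t,\rho^*)\le9\kappa_\tau^{-1}e^{-\kappa_\tau t}\operatorname{gap}(\rho_0).$$

Since the dependence on $\tau$ is polynomial, the bias of the regularization can be removed at polynomial cost. Let $J_*$ be the infimum of $J$ over empirical measures, that is, over networks of all finite widths.

**Corollary 4.** *Fix $\rho_0\in\mathcal P$. There are constants $C,C'$ such that the following holds for every $\varepsilon\in(0,\frac12)$. With $\tau=(\varepsilon/C)^{1+D/2}$, every solution starting from $\rho_0$ satisfies*

$$J(\rho_t)\le J_*+\varepsilon\qquad\text{for all }\ t\ge C'\varepsilon^{-(D+2)^2/4-D}.$$

*Under (S), it suffices that $t\ge C'\varepsilon^{-(D+2)^2/4}\log(1/\varepsilon)$.*

## 3 Examples

For networks we take $\mathcal H=L^2(P)$, where $P$ is the input distribution on $\mathbb R^d$. We write $\tilde x=(1,x)$ and $\theta=(\alpha,w)\in\mathbb R\times\mathbb R^{d+1}$, so that $D=d+2$.

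**Example 1: ReLU networks.** The neuron $\Phi(\theta)=\alpha(w\cdot\tilde x)_+$ satisfies (H) with $\Lambda^2=\int|\tilde x|^2dP$. The algebraic rate therefore holds for every input distribution with a second moment, including every finite training set. The exponential rate holds in the following cases.

**Proposition 5.** *Condition (S) holds if $\Phi$ satisfies (H) and has a Lipschitz derivative. It also holds for ReLU neurons if $f$ is bounded and $P$ has bounded support and a bounded density.*

**Example 2: Extremal neurons.** Scalar models already show the limits of Theorem 1.

**Proposition 6.** *Let $\mathcal H=\mathbb R$.*

*(i) For every $D\ge3$ there are $\lambda,E,C>0$ and a neuron satisfying (H), with Lipschitz derivative, with the following property. For every small $\tau$, some target $|f|\le C$ and some $\rho\in\mathcal P$ satisfy*

$$F_\tau(\rho)\le E,\qquad\operatorname{gap}(\rho)\ge1/C,\qquad I_\tau(\rho)\le C\tau^{1+D/2}.$$

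*(ii) For every $D\ge5$ there are $f$, $\lambda$ and a neuron satisfying (H) such that $F_\tau$ has no minimizer for small $\tau$. For these $\tau$, no inequality $I_\tau\ge\kappa'\operatorname{gap}$ with $\kappa'>0$ holds on a nonempty sublevel set.*

**Example 3: Sigmoidal networks.** The definitions of Section 2 also make sense for $\Phi(\theta)=\alpha\tanh(w\cdot\tilde x)$, but global convergence fails.

**Proposition 7.** *Let $P$ have bounded support. Let $f$ be orthogonal to the affine functions, but not to all tanh neurons. For every sufficiently small $\lambda>0$ there is $\delta>0$ such that, for all sufficiently small $\tau$, equation (1) has a stationary solution with $\operatorname{gap}(\rho)\ge\delta$.*

## 4 Conclusion

The answer to the question of Fernández-Real and Figalli for porous medium regularization depends on the activation. For tanh networks there can be no global convergence rate from arbitrary initial data. For ReLU networks with weight decay, the objective always converges to its infimum, with constants polynomial in the regularization. It remains to find the best rate on finite samples and to transfer the result to finitely many neurons.

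## A Technical appendices

### A.1 Proof of Theorem 1

We first compare $U_\rho+\tau\rho$ with its median $c$ on a small ball (Lemmas A.2 and A.3). We then show that $c$ is at least of order $\tau$ and that $U_\rho$ is almost nonnegative (Lemmas A.4 and A.5). Convexity turns these estimates into a bound on the gap (Lemma A.6).

In this subsection, the constants implied by $\lesssim$ depend only on $D,\Lambda,\lambda,E,L$. We set $L=0$ when (S) is not assumed. Fix $\rho$ with $F_\tau(\rho)\le E$ and finite dissipation. Let $I$ be any positive number with $I\ge I_\tau(\rho)$, and set

$$\iota=\tau^{-1-D/2}I .$$

We must prove $\operatorname{gap}(\rho)\lesssim\iota^{1/(D+1)}$, and $\operatorname{gap}(\rho)\lesssim\iota$ under (S). Since $\operatorname{gap}(\rho)\le E$, we may assume that $\iota$ is below a small constant.

Write $U=U_\rho$, $a=a(\rho)$, and

$$p=\tau\rho,\qquad\xi=U+p,\qquad G=\sqrt p\,|v| .$$

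With $M=E/\lambda$ and $B=\lambda+\Lambda\sqrt{2E}$, we have

$$\int p=\tau,\qquad\int|\theta|^2p\le\tau M,\qquad\tfrac12\nabla p^2+p\nabla U=pv,\qquad\|G\|_2^2\le\tau I,$$

$$|U|\le B|\theta|^2,\qquad|\nabla U|\le2B|\theta|,\qquad a\le B .$$

**Lemma A.1.** *Let $\varphi$ be bounded and locally Lipschitz away from $0$, with $\theta\cdot\nabla\varphi$ bounded. Then*

$$2\int\varphi Up=\int\varphi\,p\,\theta\cdot v+\frac12\int(D\varphi+\theta\cdot\nabla\varphi)\,p^2 .\tag{A.1}$$

*In particular, with $U_-=\max(-U,0)$,*

$$\int p\,U_-^2\,|\theta|^{-2}\le\tau I/4 .\tag{A.2}$$

*Proof.* Homogeneity gives $\theta\cdot\nabla U=2U$, so $p\,\theta\cdot v=\frac12\theta\cdot\nabla p^2+2Up$. Both $p^2$ and $|\theta||\nabla p^2|$ are integrable. Multiplying by $\varphi$ and integrating by parts gives (A.1).

Take $\varphi=U_-/|\theta|^2$, for which $\theta\cdot\nabla\varphi=0$. If $W$ is the finite integral in (A.2), then (A.1) and the Schwarz inequality give $2W\le\sqrt{W\tau I}$. ∎

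**Cores and the median level.** Put $\beta=4\sqrt{L^2+3B+1}$. For $\ell>0$, let $\mathcal C_\ell$ be the closed ball centered at $0$ with radius $r_\ell=\sqrt\ell/\beta$. We use the potentials

$$V=U+\eta|\theta|^2,\qquad0\le\eta\le2B+1 .$$

They satisfy $|V|\le\ell/16$ on $\mathcal C_\ell$. If (S) holds and $\eta\ge a$, then $\sqrt V$ is Lipschitz with constant at most $\sqrt{L^2+\eta-a}\le\beta/4$.

Define, with $\sup\emptyset=0$,

$$c=\sup\big\{\ell>0:\ |\mathcal C_\ell\cap\{\xi>\ell\}|>\tfrac12|\mathcal C_\ell|\big\}.$$

On $\mathcal C_\ell\cap\{\xi>\ell\}$ we have $p>\ell/2$. Since $\int p=\tau$, the number $c$ is finite. The definition, and passage to the limit $\ell\to c$ from either side, give

$$|\mathcal C_\ell\cap\{\xi\le\ell\}|\ge\tfrac12|\mathcal C_\ell|\quad(\ell\ge c,\ \ell>0),\qquad|\mathcal C_c\cap\{\xi\ge c\}|\ge\tfrac12|\mathcal C_c|\quad(\text{if }c>0).\tag{A.3}$$

**Paths.** Fix $\ell>0$ and a bounded Borel set $\Omega$. Put $r=r_\ell$ and $R=\max(r,\sup_\Omega|\theta|)$. We join $y\in\mathcal C_\ell$ to $\theta\in\Omega$ by two legs:

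$$z=ss_0\theta+(1-s)y\quad(0\le s\le1),\qquad\text{then}\qquad z=s\theta\quad(s_0\le s\le1).$$

There are two choices of $s_0$, each with its own constant $K$.

- *Broken paths* have $s_0=r/R$, and $K(\Omega,\ell)=(R/r)^D$. They are always allowed.
- *Straight paths* have $s_0=1$, and $K(\Omega,\ell)=R^2/r^2+r^{-D}\int_\Omega(1+|\theta|^2/r^2)$. They are allowed when (S) holds and $\eta\ge a$.

Both constants increase with $\Omega$. For a Borel function $g\ge0$, let $Tg(\theta,y)$ be the integral of $g(z)(1-s)^{-1/2}$ along the path, with respect to arc length.

**Lemma A.2.** *If $Z\subset\mathcal C_\ell$ and $|Z|\ge\frac12|\mathcal C_\ell|$, then*

$$\frac1\ell\int_\Omega\Big(\frac1{|Z|}\int_ZTg(\theta,y)\,dy\Big)^2d\theta\lesssim K(\Omega,\ell)\,\|g\|_2^2 .$$

*Proof.* Consider straight paths first. By the Minkowski and Jensen inequalities, the $L^2(\Omega)$ norm of the average is at most $\int_0^1(1-s)^{-1/2}A(s)^{1/2}ds$, where

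$$A(s)=\frac1{|Z|}\int_\Omega\int_Z|\theta-y|^2\,g\big(s\theta+(1-s)y\big)^2\,dy\,d\theta .$$

For $s\ge\frac12$, integrating first in $\theta$ gives $A(s)\lesssim R^2\|g\|_2^2$. For $s\le\frac12$, integrating first in $y$ gives $A(s)\lesssim r^{-D}\|g\|_2^2\int_\Omega(r^2+|\theta|^2)$. The claim follows because $\ell=\beta^2r^2$.

For broken paths, the first leg is a straight path to $s_0\theta\in s_0\Omega\subset\mathcal C_\ell$. By the preceding computation and a dilation, its contribution to the $L^2(\Omega)$ norm is $\lesssim rs_0^{-D/2}\|g\|_2$. The second leg contributes at most

$$R\,\|g\|_2\int_{s_0}^1s^{-D/2}(1-s)^{-1/2}ds\lesssim Rs_0^{1-D/2}\|g\|_2=rs_0^{-D/2}\|g\|_2,$$

where we used $D\ge3$. ∎

**Lemma A.3.** *For either allowed kind of path, the following hold.*

*(a) If $c>0$ and $\Omega$ is bounded, then*

$$\int_\Omega\min\{c/2,\,(c-V-p)_+\}^2\lesssim K(\Omega,c)\,\tau I .$$

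*(b) Let $b\ge c$, $b>0$ and $\ell_j=2^jb$. If the sets $\Omega\cap\{V\le2\ell_j\}$ are bounded, then*

$$\int_\Omega\big(\xi-\max(b,V)\big)_+^2\lesssim\sup_{j\ge0}K\big(\Omega\cap\{V\le2\ell_j\},\ell_j\big)\,\tau I .$$

*Proof.* Consider a path at level $\ell$ and a number $m\ge\max(\ell/2,V(\theta))$. We claim that along the path

$$U(z)\le V(z)\le m-(1-s)m/2 .\tag{A.4}$$

The first leg of a broken path stays in $\mathcal C_\ell$, where $V\le m/8$. On the second leg, $V(s\theta)\le s^2m$. On a straight path,

$$\sqrt{V(z)}\le s\sqrt m+(1-s)\sqrt\ell/4\le\sqrt m\,\big(1-(1-s)/2\big).$$

This proves (A.4). Consequently $p=\xi-U>(1-s)\ell/4$ wherever $\xi>m$ on the path. This replaces a lower bound on the density.

Since $p^2\in W^{1,1}_{\rm loc}$, it has a representative that is absolutely continuous, with the expected derivative, along all curves outside a family of zero modulus [11]. This covers our paths for almost every $(\theta,y)$. Indeed, by the changes of variables in Lemma A.2, a locally integrable function has a finite integral along almost every such path.

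Along these paths $\xi$ is continuous. On $\{p>0\}$ it is locally absolutely continuous, with arc-length derivative bounded by $|v|=G/\sqrt p$. Hence, simultaneously for all admissible $m$,

$$\big|(\xi(\theta)-m)_+-(\xi(y)-m)_+\big|\le\int_{\rm path}\mathbf 1_{\{\xi>m\}}\frac{G}{\sqrt p}\le\frac2{\sqrt\ell}\,TG(\theta,y).\tag{A.5}$$

(a) Take $\ell=c$, $Z=\mathcal C_c\cap\{\xi\ge c\}$ and $m=\max(c/2,V(\theta)+p(\theta))$. Then $\xi(\theta)\le m$. For $y\in Z$, the left side of (A.5) is at least

$$(c-m)_+=\min\{c/2,(c-V-p)_+\}(\theta).$$

Average over $Z$ and apply (A.3) and Lemma A.2.

(b) Split $\Omega$ into $\Omega_0=\Omega\cap\{V\le2\ell_0\}$ and $\Omega_j=\Omega\cap\{\ell_j<V\le2\ell_j\}$ for $j\ge1$. On $\Omega_j$ take

$$\ell=\ell_j,\qquad Z=\mathcal C_{\ell_j}\cap\{\xi\le\ell_j\},\qquad m=\max(b,V(\theta))\in[\ell_j,2\ell_j].$$

For $y\in Z$, the left side of (A.5) equals $(\xi(\theta)-m)_+$. By (A.4), the last bound in (A.5) remains valid with $G$ replaced by

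$$G_j=G\,\mathbf 1_{\{\xi>\ell_j,\ U\le2\ell_j\}}\min\big(1,\sqrt{\ell_j/p}\big).$$

We have $\sum_jG_j^2\le4G^2$ pointwise. Indeed, if $p\ge\xi/2>0$, then $\sum_{\ell_j<\xi}\ell_j/p\le4$. If $p<\xi/2$, then $U>\xi/2$, so only levels with $\xi/4<\ell_j<\xi$ contribute, and there are at most two of them. Apply Lemma A.2 on each $\Omega_j$ and sum. ∎

**Lemma A.4.** *If $\iota$ is small enough, then $c\gtrsim\tau$. Consequently,*

$$\tau I\lesssim\iota\,c^{2+D/2}.\tag{A.6}$$

*Proof.* Let $\Omega$ be the ball of radius $2\sqrt M$ about $0$, and let $b=\tau/(16|\Omega|)$. Each of the sets $\Omega^c$ and $\Omega\cap\{p<4b\}$ has $\rho$-mass at most $\frac14$. By (A.2), the set $\Omega\cap\{U<-b\}$ has mass at most $MI/b^2\lesssim\iota$, which is at most $\frac14$ for small $\iota$.

Thus $\Omega\cap\{p\ge4b,\ U\ge-b\}$ has mass at least $\frac14$. On this set, $\xi-\max(b,U)\ge p-2b\ge p/2$. The Schwarz inequality gives

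$$\int_\Omega\big(\xi-\max(b,U)\big)_+^2\ge\frac{\tau^2}{64|\Omega|}.$$

Suppose that $c\le b$. Apply Lemma A.3(b) with $\eta=0$ and broken paths, for which $K(\Omega,\ell_j)\lesssim\tau^{-D/2}$. We obtain $\tau^2\lesssim\tau^{1-D/2}I=\tau^2\iota$, which is false for small $\iota$. Hence $c>b$. Finally, $\tau I=\iota\tau^{2+D/2}$ gives (A.6). ∎

**Lemma A.5.** *We have $a\lesssim\iota^{1/(D+1)}$. Under (S), we have $a\lesssim\iota$.*

*Proof.* Assume that $a>0$, and choose a unit vector $e$ with $U(e)=-a$. Put $r=r_c$. Since $U$ is Lipschitz on the unit sphere, the set

$$Q=\{r/2\le|\theta|\le r,\ \ U\le-a|\theta|^2/2\}$$

has measure $\gtrsim a^{D-1}c^{D/2}$.

On $Q\cap\{p<c/4\}$ we have $c-U-p\ge c/2$. By Lemma A.3(a), with $\eta=0$ and broken paths, this set has measure $\lesssim\tau I/c^2$. On the rest of $Q$ we have $pU_-^2/|\theta|^2\gtrsim a^2c^2$, so by (A.2) its measure is $\lesssim\tau I/(a^2c^2)$. Since $a\le B$, estimate (A.6) gives $a^{D-1}\lesssim\iota/a^2$. This is the first claim.

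Now assume (S). Put $t=\frac14\sqrt{c/a}$, so that $t\ge r$. This time let $Q$ be the ball of radius $r/4$ centered at $te$. The function $\sqrt{U+a|\theta|^2}$ vanishes at $te$ and is $\beta/4$-Lipschitz. Hence, on $Q$,

$$U+a|\theta|^2\le c/256,\qquad c/64\le a|\theta|^2\le c/4 .$$

With $\eta=2a$, we get $U\le-c/128$ and $V\le c/2$ on $Q$.

For straight paths, $K(Q,c)\lesssim t^2/r^2\lesssim1/a$. Lemma A.3(a) gives $|Q\cap\{p<c/4\}|\lesssim\tau I/(ac^2)$. On the rest of $Q$ we have $pU_-^2/|\theta|^2\gtrsim ac^2$, so (A.2) gives the same bound for its measure. As $|Q|\gtrsim c^{D/2}$, estimate (A.6) yields $a\lesssim\iota$. ∎

From now on, $2a\le\eta\le2B+1$ and $\eta>0$, so that $V\ge\frac\eta2|\theta|^2$. By homogeneity,

$$K_V:=K(\{V\le2\ell\},\ell)$$

does not depend on $\ell$. Put $R_V=\sup_{\{V\le1\}}|\theta|$. Then $|\theta|^2\le R_V^2V(\theta)$, and $R_V^2\lesssim K_V$ for either kind of path.

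**Lemma A.6.** *For either allowed kind of path, $\operatorname{gap}(\rho)\lesssim\eta+K_VI$.*

*Proof.* Let $\nu\in\mathcal P$ satisfy $F_\tau(\nu)\le E$, so that $\int|\theta|^2\nu\le M$. Convexity of $J$ gives

$$J(\rho)-J(\nu)\le\int U(\rho-\nu)\le\eta M+\int(V-c)(\rho-\nu).$$

Also, $(V-c)\nu+\frac\tau2\nu^2\ge-\frac1{2\tau}(c-V)_+^2$ pointwise. It follows that

$$\operatorname{gap}(\rho)\le\eta M+\frac{X/2+Y}\tau,\qquad X=\int\big(p-(c-V)_+\big)^2,\qquad Y=\int(V-c)_+\,p .$$

The negative part of $p-(c-V)_+$ is $(c-V-p)_+$. It is supported in $\{V\le c\}$ and is at most $c$, so Lemma A.3(a) controls it. For the positive part, observe that

$$p-(c-V)_+=\xi-\max(c,V)+\eta|\theta|^2,$$

and that this quantity is at most $p$. Its positive part is therefore bounded by

$$\big(\xi-\max(c,V)\big)_++\min(p,\eta|\theta|^2).$$

Use Lemma A.3(b) with $b=c$ and $\Omega=\mathbb R^D$, together with $\min(p,\eta|\theta|^2)^2\le\eta|\theta|^2p$. We obtain

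$$X\lesssim\tau(\eta+K_VI).$$

To bound $Y$, take $\varphi=(1-c/V)_+$ in (A.1). This function satisfies

$$\varphi U\ge(V-c)_+-\eta|\theta|^2,\qquad0\le\theta\cdot\nabla\varphi\le2\cdot\mathbf 1_{\{V>c\}},\qquad\varphi^2|\theta|^2\le R_V^2(V-c)_+ .$$

Since $\int_{\{V>c\}}p^2\le X$, we get

$$2Y\le2\eta\tau M+R_V\sqrt{Y\tau I}+(1+D/2)X .$$

Young's inequality gives $Y\lesssim\tau(\eta+K_VI)$. ∎

*Proof of Theorem 1.* For (3), take $\eta=2a+\iota^{1/(D+1)}$ and broken paths. Then $K_V\lesssim\eta^{-D/2}$. As $I\le\iota\le1$, Lemmas A.5 and A.6 give

$$\operatorname{gap}(\rho)\lesssim\iota^{1/(D+1)}+\iota^{1-D/(2D+2)}\lesssim\iota^{1/(D+1)}.$$

For (4), take straight paths and $\eta=2a+A\iota$. The large constant $A$ is chosen below, and we assume $\iota\le1/A$. Set

$$k=\int_{\{V\le1\}}|\theta|^2\,d\theta<\infty .$$

If $V(\theta)\le1$, then $\{V\le1\}$ contains the ball of radius $1/\beta$ about $\theta/2$. Hence $1\lesssim R_V^2\lesssim k$. Also $|\{V\le1\}|\lesssim1+k$. Therefore $K_V\lesssim k$.

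It remains to bound $k$. The set $\Omega=\{V\le c/2\}$ satisfies $\int_\Omega|\theta|^2=(c/2)^{1+D/2}k$. The part where $p\ge c/4$ contributes at most $4\tau M/c$ to this integral. By Lemma A.3(a) and (A.6), the remaining part has measure $\lesssim k\iota c^{D/2}$, and $|\theta|^2\le c/\eta$ there. Thus

$$(c/2)^{1+D/2}k\le\frac{4\tau M}c+\frac{C_0}A\,c^{1+D/2}k,$$

where $C_0$ does not depend on $A$. Choose $A$ large enough to absorb the last term. By Lemma A.4,

$$k\lesssim\tau c^{-2-D/2}\lesssim\tau^{-1-D/2}.$$

Lemmas A.5 and A.6 now give $\operatorname{gap}(\rho)\lesssim\eta+kI\lesssim\iota$. Letting $I$ decrease to $I_\tau(\rho)$ completes the proof. ∎

### A.2 Proof of Proposition 2

We use [1, Theorem 11.2.1]. For a nonnegative, lower semicontinuous functional on the Wasserstein space that is semiconvex along generalized geodesics, it provides a gradient flow from every point of finite energy. The velocity is minus the minimal subgradient, its norm is the metric slope, and the energy identity holds.

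*Smooth neurons.* Suppose that $\Phi$ has a Lipschitz derivative. Replace the loss $\frac12\|h\|^2$, where $h=f_\rho-f$, by

$$\sup_{\|q\|\le R_0}\big(\langle q,h\rangle-\tfrac12\|q\|^2\big),\qquad R_0^2>2F_\tau(\rho_0).$$

This is a supremum of uniformly semiconvex potential energies. The term $\int\rho^2$ is convex along generalized geodesics [1, Proposition 9.3.9]. So the cited theorem applies, and since the energy decreases, the modification of the loss is never active.

Perturb a density by the maps $\mathrm{id}+\epsilon b$, with $b\in C_c^\infty$. This shows that the squared slope is at least $I_\tau$, which gives (5). Taking $b=\pm\nabla\psi$ in the subgradient inequality gives (1).

*General neurons.* For a mollifier $\chi$ supported in the unit ball, set

$$\Phi_n(\theta)=\int\Phi(\theta+|\theta|y/n)\,\chi(y)\,dy .$$

These maps satisfy (H) uniformly, have Lipschitz derivatives, and obey $\|\Phi_n-\Phi\|\le C|\theta|^2/n$. Their derivatives converge almost everywhere to that of $\Phi$.

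Let $\rho^n$ be the corresponding solutions on $[0,T]$. Their second moments, $L^2$ norms and integrated dissipations are uniformly bounded, and they are uniformly $\frac12$-Hölder in $W_2$. Along a subsequence, $\rho^n_t\to\rho_t$ narrowly for every $t$.

The identity $\nabla(\rho^n)^{3/2}=\frac3{2\tau}\sqrt{\rho^n}\,(v^n-\nabla U^n)$ bounds this gradient in $L^2_{t,\theta}$. By the Sobolev inequality and interpolation with $L^1$, the densities $\rho^n$ are bounded in $L^3_{t,\theta}$. Densities with bounded second moment and bounded $\|\nabla\rho^{3/2}\|_2$ form a compact subset of $L^2$, on which narrow and $L^2$ convergence agree. By Chebyshev's inequality in time, $\rho^n$ is Cauchy in measure as an $L^2$-valued function. Hence $\rho^n\to\rho$ in $L^2_{t,\theta}$ and, along a subsequence, in $L^2$ for almost every $t$.

We next check that no second moment is lost. Test the equation with $\zeta_R=(|\theta|-R)_+^2$, which is admissible by a cutoff argument. This gives

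$$\frac d{dt}\int\zeta_R\rho^n\le C\int\zeta_{R/2}\,\rho^n+C\int_{|\theta|>R}(\rho^n)^2 .$$

By the $L^3$ bound and tightness, the time integral of the last term tends to $0$ as $R\to\infty$, uniformly in $n$. So the bounded function $\delta(t)=\lim_R\limsup_n\int\zeta_R\rho_t^n$ satisfies $\delta(t)\le C\int_0^t\delta$, and therefore vanishes.

Thus $\rho^n_t\to\rho_t$ in $W_2$ for every $t$. The residuals converge in $\mathcal H$, and $\nabla U^n\to\nabla U_\rho$ almost everywhere, with the bound $C|\theta|$. We may pass to the limit in (1). The energies converge at $s=0$ and at almost every $s$, and they are lower semicontinuous at every $t$. Formula (2) and Fatou's lemma give (5). A diagonal argument in $T$ finishes the proof. ∎

### A.3 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Let $\mathcal T$ be the set of times $s$ admissible in (5), and put

$$g(t)=\inf\{\operatorname{gap}(\rho_s):s\in\mathcal T,\ s\le t\}.$$

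This function is nonincreasing. It dominates $\operatorname{gap}(\rho_t)$, with equality on $\mathcal T$. Theorem 1 and (5) give $g'\le-\kappa_\tau g^{D+1}$ almost everywhere, and $g'\le-\kappa_\tau g$ under (S). Since $g$ is nonincreasing, these inequalities can be integrated. This proves both bounds on the gap.

Under (S), inequality (5) also gives $\int_t^\infty I_\tau(\rho_u)\,du\le e^{-\kappa_\tau t}g(0)$. The continuity equation implies $W_2(\rho_s,\rho_t)\le\int_s^t\sqrt{I_\tau(\rho_u)}\,du$, see [1, Theorem 8.3.1]. Apply the Schwarz inequality on consecutive intervals of length $1/\kappa_\tau$ and sum:

$$\int_t^\infty\sqrt{I_\tau(\rho_u)}\,du\le3\big(\kappa_\tau^{-1}e^{-\kappa_\tau t}g(0)\big)^{1/2}.$$

So $\rho_t$ converges in $W_2$, at the stated rate, to some $\rho^*$. By lower semicontinuity, $\rho^*$ minimizes $F_\tau$.

Finally, expand the quadratic functional $F_\tau$ about $\rho^*$. The linear term is nonnegative on the convex set $\mathcal P$, so

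$$\operatorname{gap}(\rho)\ge\tfrac12\|f_\rho-f_{\rho^*}\|^2+\tfrac\tau2\|\rho-\rho^*\|_2^2 .$$

This gives the remaining estimate and uniqueness. ∎

*Proof of Corollary 4.* The functional $J$ is continuous in $W_2$. Hence $J_*$ is also its infimum over smooth compactly supported densities. Take such a density $\nu$ with $J(\nu)\le J_*+1$, and let $\nu_n$ be its image under $\theta\mapsto\sqrt n\,\theta$. The measure $\nu_n/n$ has the same output and second moment as $\nu$, and its $L^2$ norm tends to $0$.

Let $u_r$ be the uniform density on the ball of radius $r=\tau^{1/(D+2)}$ about $0$. Then

$$\limsup_nF_\tau\big(\tfrac1n\nu_n+(1-\tfrac1n)u_r\big)\le J(\nu)+C_1(r^2+\tau r^{-D}).$$

Thus $\inf F_\tau\le J_*+2C_1\tau^{2/(D+2)}$. For $C\ge\max(1,4C_1)$, the stated choice of $\tau$ makes this at most $J_*+\varepsilon/2$. Apply Theorem 3 with $E=F_1(\rho_0)$, and use $J\le F_\tau$. ∎

### A.4 Proofs for the examples

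*Proof of Proposition 5.* Let $V=U_\rho+a(\rho)|\theta|^2\ge0$. It suffices to prove $|\nabla V|^2\le CV$ almost everywhere, uniformly for $J(\rho)\le E$. We use the argument behind Glaeser's inequality [12]. If $\nabla V$ is $L_0$-Lipschitz between $\theta$ and $\theta'=\theta-\nabla V(\theta)/L_0$, then

$$0\le V(\theta')\le V(\theta)-|\nabla V(\theta)|^2/(2L_0).\tag{A.7}$$

This proves the first assertion, with $L$ independent of $f$.

For ReLU neurons, $V=\alpha g(w)+\mu|\theta|^2$, where

$$\mu=\lambda+a(\rho),\qquad g(w)=\int(f_\rho-f)(x)\,(w\cdot\tilde x)_+\,dP .$$

The moment bound makes $f_\rho-f$ uniformly bounded on the support of $P$. The assumptions on $P$ give $P(|w\cdot\tilde x|\le t|w|)\le Ct$ for $w\ne0$. Hence $|\nabla g|\le C$ and $|\nabla g(w)-\nabla g(w')|\le C|w-w'|/|w|$. In particular, $|\nabla V|\le C|\theta|$.

If $|w|\ge|\theta|/4$, then $\nabla V$ is uniformly Lipschitz on the ball of radius $|\theta|/8$ about $\theta$. For large $L_0$ this ball contains $\theta'$, so (A.7) applies.

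If $|w|<|\theta|/4$, we use that $V(\pm|w|,w)\ge0$ implies $|g(w)|\le2\mu|w|$. Then $V\ge\mu(|\alpha|-|w|)^2\ge\lambda|\theta|^2/2$, and again $|\nabla V|^2\le CV$. ∎

*Proof of Proposition 6.* (i) Let $\lambda=\frac12$ and $\Phi(\theta)=|\theta|^2\phi(\theta/|\theta|)$, where $\phi$ is smooth with values in $[0,1]$. We require $\phi\le\frac12$ on the upper hemisphere, with equality on an open cap. We also require $\phi=0$ near the equator and $\phi=1$ at the south pole.

Put $U=\frac12|\theta|^2-(1-2\tau)\Phi$. On the upper half-space we have $U\ge\tau|\theta|^2$, with equality over the cap. Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ for $|\theta|\le2$ and to $1$ for $|\theta|\ge3$. Set

$$p_c(\theta)=\chi(\theta/\sqrt c)\,\big(c-U(\theta)\big)_+\,\mathbf 1_{\{\theta_D>0\}} .$$

This function vanishes near $\{\theta_D=0\}$, so it is Lipschitz. For small $\tau$ we have $\int p_c\asymp c^{1+D/2}\tau^{-D/2}$. Choose $c\asymp\tau$ such that $\rho=p_c/\tau$ has mass one. The height and the support of $\rho$ are bounded uniformly in $\tau$.

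Set $f=f_\rho+1-2\tau$. Then $U_\rho=U$, and both $f$ and $F_\tau(\rho)$ are bounded. On $\{p_c>0,\ |\theta|>3\sqrt c\}$, the function $U+p_c$ is constant. For $|\theta|\le3\sqrt c$, we have $p_c\le c$ and $|\nabla(U+p_c)|\le C\sqrt c$. Hence

$$I_\tau(\rho)\le Cc^{2+D/2}/\tau\le C\tau^{1+D/2}.$$

To bound the gap from below, fix a smooth compactly supported density in the cone where $\phi\ge\frac78$. Let $\nu_n$ be its dilate with second moment $n/8$. Then $t=f_{\nu_n}/n\in[\frac7{64},\frac18]$ does not depend on $n$. For $\tau\le\frac18$,

$$F_\tau\big((1-\tfrac1n)\rho+\tfrac1n\nu_n\big)-F_\tau(\rho)\longrightarrow-(1-2\tau)t+\tfrac12t^2+\tfrac1{16}\le-\tfrac3{256}.$$

(ii) Take $\lambda=1$, $f=2$ and $\Phi(\theta)=|\theta|^2(1-|\omega-e|)_+$, where $\omega=\theta/|\theta|$ and $e$ is a unit vector. Suppose that $\rho$ minimizes $F_\tau$. The first-order condition gives $\tau\rho=(c-U_\rho)_+$ for some $c$, where

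$$U_\rho=|\theta|^2-(2-f_\rho)\Phi .$$

Finite mass forces $U_\rho\ge0$. Hence $c>0$, $f_\rho\ge1$ and $U_\rho\ge|\theta|^2\min(1,|\omega-e|)$. Since $\inf F_\tau$ is bounded for $\tau\le1$, we also have $U_\rho\le C|\theta|^2$. The mass constraint then gives $c^{1+D/2}\le C\tau$. Therefore

$$1\le f_\rho\le\int|\theta|^2\rho\le\frac{Cc^{2+D/2}}\tau\int_{S^{D-1}}\min(1,|\omega-e|)^{-1-D/2}d\omega\le C\tau^{2/(D+2)}.$$

The spherical integral is finite because $D\ge5$. For small $\tau$ this is a contradiction. A linear inequality on a nonempty sublevel set would produce a minimizer, by Proposition 2 and the proof of Theorem 3. ∎

*Proof of Proposition 7.* Some single neuron has loss strictly below $\frac12\|f\|^2$. Mollify its Dirac mass. For small $\lambda$, this gives $\delta>0$ such that $\inf F_\tau\le\frac12\|f\|^2-2\delta$ for all small $\tau$.

We have $\|\Phi(\theta)\|\le C|\theta|^2$. Since $|\tanh u-u|\le|u|^3$ and $f$ is orthogonal to the affine functions, we also have $|\langle f,\Phi(\theta)\rangle|\le C|\theta|^4$. So there is a ball $\mathcal B$ about $0$, independent of $\tau$, such that

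$$\tfrac\lambda2|\theta|^2\le U_\rho(\theta)\le2\lambda|\theta|^2\qquad(\theta\in\mathcal B)$$

for every $\rho$ supported in $\mathcal B$.

Minimize $F_\tau$ over these densities. A minimizer exists by convexity and coercivity in $L^2(\mathcal B)$, and it satisfies $\tau\rho=(c-U_\rho)_+$ on $\mathcal B$. The upper bound on $U_\rho$ and the mass constraint imply $c\to0$ as $\tau\to0$. By the lower bound, the support of $\rho$ shrinks to $0$.

For small $\tau$ the support lies in the interior of $\mathcal B$. Then $I_\tau(\rho)=0$, so $\rho$ is a stationary solution on $\mathbb R^D$. Since $J(\rho)\to\frac12\|f\|^2$, its gap is at least $\delta$ for all small $\tau$. ∎
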